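\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}

\title{Tuning the Adjusted Blockwise Empirical Likelihood\\ With Long Blocks and Many Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjusted blockwise empirical likelihood escapes the convex hull constraint through a pseudo estimating equation scaled by a tuning parameter $a$. The method is meant for problems with many estimating equations, yet the theory for choosing $a$ keeps their number fixed. In this paper, we ask which $a$ gives nominal coverage with $q$ equations and $Q$ blocks. For nonoverlapping blocks that are long enough for a joint Gaussian approximation, and $Q$ larger than a constant depending on the level, we show that a data-free value $a^*$ gives asymptotically nominal coverage for every $q<Q$. As $Q\to\infty$, it satisfies $a^*\sim(Q/q)[1-\exp\{-q(q+2)/(4Q)\}]$ whenever $q=o(Q)$, and its limit is given by a convex program when $q/Q$ has a positive limit. The right adjustment therefore first rises and then falls with the dimension. The Bartlett value $(q+2)/4$ keeps rising: if $q/\sqrt Q$ has a finite limit above $2$, its coverage tends to one, although the unadjusted method is still valid. Further, for Gaussian blocks with $q\to\infty$ and $q/Q$ bounded away from one, the tuned test detects alternatives at the same rate as Hotelling's test.
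\end{abstract}

\section{Introduction}

Empirical likelihood (Owen, 1988) produces confidence regions with a $\chi^2$ calibration and no parametric model, and the blockwise version of Kitamura (1997), abbreviated BEL, does so for weakly dependent data. Both under-cover when the dimension is large relative to the number of observations or blocks. Coverage cannot exceed the probability that the convex hull of the estimating functions contains the origin (Tsao, 2004a; Zhang and Shao, 2016), and for independent symmetric data this probability tends to zero once the dimension exceeds a fixed fraction, larger than one half, of the sample size (Wendel, 1962). Chen, Variyath and Abraham (2008) removed the bound by appending a pseudo-observation, equal to $-a$ times the sample mean, and suggested a logarithmic $a$. Liu and Chen (2010) found that taking $a$ to be half the Bartlett factor reproduces the Bartlett correction. Wang and Polonik (2019) carried both ideas over to blocks. Their adjusted blockwise empirical likelihood (ABEL), with its high precision tuning parameter, is intended for the case where the dimension is relatively large.

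These prescriptions for $a$ all come from asymptotics with a fixed dimension. Work on growing dimension has followed two other lines. The first seeks growth rates under which the unadjusted ratio keeps its usual limit; see Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009), Chang, Chen and Chen (2015) for dependent data, and the recent preprint arXiv:2612.22418. These rates are small relative to the sample size. The second changes the construction and the reference distribution. Emerson and Owen (2009) used two pseudo-observations, and Chen et al.\ (2015) and Cui et al.\ (2020) obtained normal limits for such statistics with dimension comparable to the sample size. Chen and Huang (2013) studied the one-point adjustment in finite samples and showed that coverage increases with $a$. To our knowledge, the value of $a$ that is actually needed when the dimension is large has not been determined, for dependent or independent data.

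In this paper, we determine it for long nonoverlapping blocks. With $q$ estimating equations and $Q$ blocks, let $a^*$ be the smallest tuning parameter that attains the nominal level for independent Gaussian blocks. We show that, for large $Q$, it attains that level exactly for every $q<Q$, which is twice the range allowed by the convex hull, and that it remains valid for dependent data under a Gaussian approximation condition. Our main result is the size of $a^*$ over this whole range. It agrees with the Bartlett value $(q+2)/4$ only while $q=o(\sqrt Q)$. It peaks at about $0.32\sqrt Q$, then decreases like $Q/q$, and tends to $1/(\sqrt e-1)$ as $q/Q\to1$. The reason for the reversal is that the pseudo-observation acts as a smooth penalty when $aq<Q$ and as a binding constraint when $aq>Q$. One consequence is that Bartlett matching breaks down at $q=2\sqrt Q$, where no adjustment is needed at all.

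Calibrating empirical likelihood by its distribution under Gaussian data is an idea of Tsao (2004b), and Zhang and Shao (2014) used the corresponding fixed-$b$ limit for blocks. Both recalibrate the unadjusted statistic and so remain subject to the convex hull bound. For large $q$, our proofs use conic integral geometry (Gordon, 1988; Amelunxen et al., 2014), as Sur, Chen and Cand\`es (2019) did in their study of the logistic likelihood ratio.

Section~\ref{sec:setup} sets up ABEL. Section~\ref{sec:exact} introduces $a^*$ and establishes its validity for dependent data. Section~\ref{sec:size} gives the size of $a^*$, the breakdown of the Bartlett value, and the power of the tuned test. Section~\ref{sec:num} contains a numerical illustration and Section~\ref{sec:conc} concludes. All proofs are collected in Section~\ref{sec:proofs}.

\section{Adjusted blockwise empirical likelihood and its upper limit}\label{sec:setup}

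Let $x_1,\dots,x_n$ be a stationary series and let $g(x;\theta)\in\R^q$ satisfy $\E g(x_t;\theta_0)=0$. We take $n=QM$ and form the block averages
\[
T_i(\theta)=\frac1M\sum_{k=1}^M g(x_{(i-1)M+k};\theta),\qquad i=1,\dots,Q,
\]
with mean $\overline T(\theta)$. ABEL appends the point $-a\overline T(\theta)$. By Lagrange duality, minus twice its log likelihood ratio is
\[
W_a(\theta)=2\sup_{\lambda\in\R^q}\Big[\sum_{i=1}^Q\log\{1+\lambda^\top T_i(\theta)\}+\log\{1-a\lambda^\top\overline T(\theta)\}\Big],
\]
where $\log x=-\infty$ for $x\le0$. The choice $a=0$ gives BEL. Throughout, $0\le a\le Q$, the level $\alpha\in(0,1)$ is fixed, and $c=\chi^2_{q,1-\alpha}$. The confidence region is
\[
CR(a)=\{\theta:W_a(\theta)<c\}.
\]

Let $\mathbf T$ be the $Q\times q$ matrix with rows $T_i(\theta)^\top$ and let $\V\subset\R^Q$ be its column space. Writing $\bar y$ for the average of the coordinates of $y$, we have
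\begin{equation}\label{eq:F}
W_a=2\sup_{y\in\V}F_a(y),\qquad F_a(y)=\sum_{i=1}^Q\log(1+y_i)+\log(1-a\bar y).
\end{equation}
Since $F_a(y)\le(Q-a)\bar y$, only vectors with $\bar y>0$ contribute. Hence $W_a$ is nonincreasing in $a$ and $W_Q=0$. By Jensen's inequality, $F_a$ is largest at a constant vector, which gives, for $a>0$,
\begin{equation}\label{eq:cap}
W_a\le\overline W_a:=2Q\log\frac{Q(1+a)}{(Q+1)a}+2\log\frac{1+a}{Q+1}<2Q\log\Big(1+\frac1a\Big).
\end{equation}
This limit was noted by Emerson and Owen (2009) and Chen and Huang (2013). When $\overline W_a<c$, the region is the whole parameter space. A useful tuning parameter must therefore be large enough to restore coverage and small enough to leave the region informative.

\section{An exact tuning parameter}\label{sec:exact}

Let $\mathbf Z$ be a $Q\times q$ matrix of independent standard normal variables, and let $W_a^Z$ be the statistic \eqref{eq:F} computed from $\mathbf Z$. We call this the Gaussian block model, and define
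\begin{equation}\label{eq:astar}
\pi(a)=P(W_a^Z<c),\qquad a^*=\inf\{a\in[0,Q]:\pi(a)\ge1-\alpha\}.
\end{equation}
The number $a^*$ depends only on $(Q,q,\alpha)$ and can be tabulated by simulation. No moments of the data have to be estimated.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(i)] If $q<Q$ and $a^*>0$, then $\pi(a^*)=1-\alpha$. Moreover, for the mean, that is $g(x;\theta)=x-\theta$, the region $CR(a^*)$ is bounded for every data set.
\item[(ii)] There is a constant $Q_0(\alpha)$ such that $a^*>0$ for all $Q\ge Q_0(\alpha)$ and all $1\le q<Q$.
\item[(iii)] If $q\ge Q$, then $\pi(a)\in\{0,1\}$ for every $a$.
\end{enumerate}
\end{theorem}

For smaller $Q$, one still has $a^*>0$ whenever BEL under-covers in the Gaussian block model. To pass to dependent data, we let $q$, $Q$ and the law of the series depend on $n$, and we assume the following. The matrix norm is the operator norm.

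\begin{enumerate}
\item[A.1] We have $q<Q$. There is a nonsingular nonrandom $q\times q$ matrix $B$ such that, on a suitable probability space,
\[
\|\mathbf T(\theta_0)B-\mathbf Z\|=o_p\{(Q-q)Q^{-3/2}\}.
\]
\end{enumerate}

\begin{theorem}\label{thm:dep}
Under A.1,
\[
\sup_{0\le a\le Q}\ \sup_{w>0}\big|P\{W_a(\theta_0)<w\}-P(W_a^Z<w)\big|\to0 .
\]
In particular, if also $Q\ge Q_0(\alpha)$, then $P\{\theta_0\in CR(a^*)\}\to1-\alpha$.
\end{theorem}

When $q$ and $Q$ are fixed, A.1 is simply a joint central limit theorem for the blocks, by the Skorokhod representation. The next result allows both to grow. Let $S$ be the long-run covariance matrix of $g(x_t;\theta_0)$, assumed nonsingular, and put $e_t=S^{-1/2}g(x_t;\theta_0)$. The constant $K$ does not depend on $n$.

\begin{proposition}\label{prop:A1}
Condition A.1 holds for $q<Q$ in each of the following cases.
\begin{enumerate}
\item[(i)] $e_t=\sum_{j\ge0}A_j\epsilon_{t-j}$ with $\sum_jA_j=I_q$ and $\sum_jj\|A_j\|\le K$. The $\epsilon_t$ are i.i.d., with independent standardized coordinates whose fourth moments are at most $K$. The block length satisfies $qQ^4/(Q-q)^2=o(M)$.
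\item[(ii)] $e_t$ is a fixed measurable function of i.i.d.\ variables $(\epsilon_t,\epsilon_{t-1},\dots)$. For some $r>2$, its $L^r$ norm is at most $K\sqrt q$, and replacing $\epsilon_{t-j}$ by an independent copy changes it by at most $K\sqrt q\,j^{-3}$ in $L^r$ for $j\ge1$. The number of blocks satisfies $Q\le n^{\kappa/4}$, where $\kappa=(r-2)/(6r-4)$.
\end{enumerate}
\end{proposition}

Case (i) includes the autoregressive model simulated by Wang and Polonik (2019), and it permits $q$ proportional to $Q=o(n^{1/4})$. We do not claim that these block lengths are the shortest possible.

\section{Size of the tuning parameter}\label{sec:size}

For independent standardized observations, the Bartlett matching value of Liu and Chen (2010) is
\[
\frac1{2q}\sum_{r,s}\Big(\frac12\alpha^{rrss}-\frac13\sum_t\alpha^{rst}\alpha^{rst}\Big),
\]
where the $\alpha$'s with superscripts are mixed moments. The high precision parameter of Wang and Polonik (2019) is its counterpart for dependent data. For Gaussian blocks the value is
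\[
a_B=(q+2)/4 .
\]
Our first result shows how the expansion behind $a_B$ changes when $q$ grows. We write $f_q$ and $F_q^{\chi}$ for the density and distribution function of $\chi^2_q$.

\begin{theorem}\label{thm:expansion}
Suppose that $Q\to\infty$, $q=O(\sqrt Q)$, $a=O(q)$ and $\limsup aq/Q<1$. Then
\[
\pi(a)=1-\alpha-f_q(c)\Big\{\frac{c(q+2)}{2Q}+2\log\Big(1-\frac{ac}{Q}\Big)+o\Big(\frac{q^2}{Q}\Big)\Big\}.
\]
\end{theorem}

Linearizing the logarithm gives $a_B$. This is legitimate only for $q=o(\sqrt Q)$.

To describe $a^*$ when $q$ is proportional to $Q$, let $G$ be standard normal. For $0<\gamma\le1$, define
\begin{equation}\label{eq:m}
m(\gamma)=\inf\Big\{\E Y:\ 2\,\E\log(1+Y)\ge\gamma,\ \ \E(YG)\ge\sqrt{(1-\gamma)\E Y^2}\Big\}.
\end{equation}
The infimum is over square integrable $Y>-1$ defined jointly with $G$. This is a convex program, and Jensen's inequality gives $m(\gamma)\ge e^{\gamma/2}-1$, with equality at $\gamma=1$.

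\begin{theorem}\label{thm:main}
Suppose that $Q\to\infty$ and $1\le q<Q$.
\begin{enumerate}
\item[(i)] If $q=o(Q)$, then $a^*/\tilde a\to1$, where
\begin{equation}\label{eq:tilde}
\tilde a=\frac Qq\Big[1-\exp\Big\{-\frac{q(q+2)}{4Q}\Big\}\Big].
\end{equation}
\item[(ii)] If $q/Q\to\gamma\in(0,1]$, then $m(\gamma)<\infty$ and $a^*\to1/m(\gamma)$.
\item[(iii)] If $q/Q^{2/3}\to\infty$, then $\pi(a)\to0$ when $\limsup a/a^*<1$, and $\pi(a)\to1$ when $\liminf a/a^*>1$.
\end{enumerate}
\end{theorem}

Part (i) includes fixed $q$. Maximizing \eqref{eq:tilde} shows that the largest adjustment ever needed is asymptotically $0.319\sqrt Q$, at $q\approx2.24\sqrt Q$. By part (iii) and Theorem~\ref{thm:dep}, under A.1 and beyond $Q^{2/3}$ equations, a rule that misses $a^*$ by a constant factor has limiting coverage zero or one. For example, any $a$ tending to infinity, such as a logarithmic one, has coverage tending to one when $q$ is proportional to $Q$.

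We next turn to $a_B$. Let $v=(v_1,\dots,v_Q)^\top$ be the orthogonal projection of $\one=(1,\dots,1)^\top$ on $\V$ at $\theta_0$, and let $H=\|v\|^2$. Thus $H$ is the usual self-normalized quadratic approximation to BEL.

\begin{theorem}\label{thm:bartlett}
Let $q<Q$.
\begin{enumerate}
\item[(i)] If $c(q+2)\ge8Q$, then $CR(a_B)$ is the whole parameter space, for every data set.
\item[(ii)] Suppose that A.1 holds, $Q\to\infty$ and $q/\sqrt Q\to x\in[0,\infty)$. The coverage of $CR(a_B)$ tends to $1-\alpha$ if $x<2$ and to $1$ if $x>2$. The coverage of the unadjusted region $CR(0)$ tends to $1-\alpha$ for every such $x$.
\item[(iii)] For any block length, suppose that $q\to\infty$, $H/q\to_p1$ and $\max_i|v_i|\to_p0$. If $\liminf aq/Q>1$, then the coverage of $CR(a)$ tends to one.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) do not use A.1 and include independent data with $M=1$. The breakdown is therefore not an effect of long blocks.

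Finally, we check that $a^*$ does not obtain its coverage by giving up power.

\begin{theorem}\label{thm:power}
Suppose that $q\to\infty$ and $\limsup q/Q<1$. Compute $W_{a^*}$ from $\mathbf Z+\one\mu^\top$, where $\mu\in\R^q$. If $Q\|\mu\|^2/\sqrt q\to\infty$, then $P(W_{a^*}\ge c)\to1$.
\end{theorem}

The same condition is needed for the power of Hotelling's test to tend to one (cf.\ Bai and Saranadasa, 1996), and that test is most powerful among linearly invariant tests (Simaika, 1941), a class that contains ABEL.

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:cap} and \eqref{eq:tilde} for $400$ blocks. The entries are values of formulas, not simulation results. The Bartlett value is close to $\tilde a$ for $q=5$ and is more than twice as large for $q=60$. At $q=60$ the statistic tuned by $a_B$ cannot reach the critical value. The same happens with few blocks: for $Q=20$ and $q=6$, we have $\overline W_{a_B}=10.4$ while $c=12.6$.

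\begin{table}[h]
\centering
\caption{Tuning parameters and the upper limit \eqref{eq:cap} for $Q=400$ and $\alpha=0.05$.}\label{tab}
\begin{tabular}{l|rrrrr}
\hline\hline
$q$ & 5 & 20 & 40 & 60 & 100\\ \hline
Bartlett value $a_B$ & 1.75 & 5.50 & 10.50 & 15.50 & 25.50\\
Leading term $\tilde a$ of $a^*$ & 1.73 & 4.81 & 6.50 & 6.01 & 3.99\\
Upper limit $\overline W_{a_B}$ & 349.6 & 123.4 & 63.7 & 41.6 & 23.3\\
Critical value $c$ & 11.1 & 31.4 & 55.8 & 79.1 & 124.3\\
\hline\hline
\end{tabular}
\end{table}

Formula \eqref{eq:tilde} describes only the leading behavior of $a^*$. In view of Theorem~\ref{thm:main}(iii), a region with large $q$ should be built from the simulated value \eqref{eq:astar}.

\section{Conclusion}\label{sec:conc}

With sufficiently long nonoverlapping blocks, one pseudo estimating equation and the ordinary $\chi^2$ critical value are enough for asymptotically nominal coverage whenever the blocks outnumber the equations and $Q\ge Q_0(\alpha)$. The required adjustment grows with the dimension only up to order $\sqrt Q$. Our results concern the statistic at the full parameter, and the expansion in Theorem~\ref{thm:expansion} and the power statement are proved in the Gaussian block model. Condition A.1 has not been verified for block lengths of order $n^{1/3}$. Shorter blocks, overlapping blocks and profiled parameters remain to be studied.

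\section{Proofs}\label{sec:proofs}

We begin with some tools. Below, $K$ denotes a constant that may change from line to line, and $\xi$ is a standard Gaussian vector in $\R^Q$. Note that $c\asymp q$, $c=q+O(\sqrt q)$ and $f_q(c)\asymp q^{-1/2}$.

For $w>0$, let $\K=\{y:2F_a(y)\ge w\}$, and let $\C$ consist of $0$ and all positive multiples of elements of $\K$. Unless stated otherwise, $w=c$. The cone $\C$ is convex, and it is pointed because $\bar y>0$ on $\K$. It is also closed. For $a>0$ the set $\K$ is compact. For $a=0$ its recession directions are the nonnegative vectors, and these belong to $\C$. The supremum in \eqref{eq:F} is attained when it is finite, so
\begin{equation}\label{eq:hit}
W_a\ge w\iff\V\cap\C\ne\{0\}.
\end{equation}
In the Gaussian block model, $\V$ is a uniformly distributed subspace of dimension $q$.

We use two known facts. For every closed convex cone $\C'$, there is an integer valued random variable $J$ such that $\dist^2(\xi,\C')$ is distributed as $\chi^2_J$, that is, as a $\chi^2$ mixture with random degrees of freedom (McCoy and Tropp, 2014). If $\C'$ is pointed and $q<Q$, the Crofton formula and its interlacing property (Amelunxen et al., 2014, Section~5) give
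\[
P(J\le q-1)\le P(\V\cap\C'\ne\{0\})\le P(J\le q).
\]
Since $\chi_J-\sqrt J=O_p(1)$, these facts imply the following.

\begin{lemma}\label{lem:cone}
Let $\C'$ be a sequence of closed pointed convex cones, and put $D=\dist(\xi,\C')$. If $D-\sqrt q\to_p-\infty$, then $P(\V\cap\C'\ne\{0\})\to1$. If $D-\sqrt q\to_p\infty$, this probability tends to $0$.
\end{lemma}

We also need two inequalities for $F_a$. Concavity and Jensen's inequality give, whenever $F_a(y)$ is finite,
\begin{equation}\label{eq:contract}
F_a\{\bar y\one+(y-\bar y\one)/t\}\ge F_a(y),\qquad t>1,
\end{equation}
with strict inequality for nonconstant $y$. Next, put $\psi(p)=p-1-\log p$, so that $\log(1+y)\le\psi(p)+py$ for $p>0$. If $a>0$ and $F_a(y)>0$, then $0<\bar y<1/a$. Hence, for all $p\in(0,\infty)^Q$ and $\beta\ge0$,
\begin{equation}\label{eq:dual}
F_a(y)\le\sum_i\psi(p_i)+\langle p-\beta\one,y\rangle+\beta Q/a .
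\end{equation}

\begin{lemma}\label{lem:spread}
For each $\epsilon>0$ there is a $K$ such that, with probability tending to one as $Q\to\infty$, every $y$ with $F_a(y)>0$ and $\langle y,\xi\rangle\ge\epsilon\sqrt Q\|y\|$ satisfies
\[
\|y\|\le K(\sqrt\sigma+\sigma/\sqrt Q),\qquad\sigma=\textstyle\sum_iy_i .
\]
\end{lemma}

\begin{proof}
We have $\sum_i\log(1+y_i)>0$ and $y_i-\log(1+y_i)\ge\min(y_i^2,|y_i|)/4$. Thus $\sum_i\min(y_i^2,|y_i|)\le4\sigma$. Split the coordinates into those with $|y_i|\le1$, those with $y_i>1$ and $|\xi_i|\le L$, and the rest. This gives
\[
\langle y,\xi\rangle\le2\sqrt\sigma\|\xi\|+4L\sigma+\|y\|\Big(\sum_i\xi_i^2I_{\{|\xi_i|>L\}}\Big)^{1/2}.
\]
For a large constant $L$, with probability tending to one, the last term is at most $\epsilon\sqrt Q\|y\|/2$ and $\|\xi\|\le2\sqrt Q$. The claim follows.
\end{proof}

Lastly, we decompose the Gaussian block model when $q<Q$. Put $\rho=H/Q$, which has the beta distribution with parameters $q/2$ and $(Q-q)/2$. Then
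\begin{equation}\label{eq:decomp}
v=\rho\one+\sqrt{\rho(1-\rho)}\,z,\qquad\V=\operatorname{span}(v)\oplus\V',\qquad\V'=\V\cap\one^\perp .
\end{equation}
By invariance under rotations fixing $\one$, the pair $(z,\V')$ is independent of $H$. The vector $z$ is uniform on the sphere of radius $\sqrt Q$ in $\one^\perp$. Given $z$, the space $\V'$ is a uniform subspace of $\{\one,z\}^\perp$ of dimension $q-1$. Write $W_a[h]$ for the statistic obtained from $(z,\V')$ when $H=h$. By \eqref{eq:contract}, it is nondecreasing in $h$, and strictly increasing where it is positive and finite. In particular, $P(W_a^Z=c)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $a$ in a compact subinterval of $(0,Q]$, the supremum in \eqref{eq:F} can be restricted to a fixed compact set. On the set where $y_i\ge-1$ and $a\bar y\le1$, the function $e^{F_a(y)}$ is the polynomial $(1-a\bar y)\prod_i(1+y_i)$, and it vanishes on the boundary. Hence $W_a^Z$ is continuous in $a\in(0,Q]$. At $a=0$, monotone convergence gives $W_a^Z\uparrow W_0^Z$. Since $P(W_a^Z=c)=0$, the function $\pi$ is continuous and nondecreasing, with $\pi(Q)=1$. Thus $\pi(a^*)=1-\alpha$ if $a^*>0$.

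It follows that $P(W_{a^*}^Z>c)>0$, so $c<\overline W_{a^*}$. For the mean, take $\lambda=-b\theta/\|\theta\|^2$, where $b\one$ maximizes $F_{a^*}$. Then $\mathbf T(\theta)\lambda\to b\one$ as $\|\theta\|\to\infty$. So $W_{a^*}(\theta)\to\overline W_{a^*}>c$ and the region is bounded. This proves (i).

If (ii) failed, there would be a sequence with $Q\to\infty$, $a^*=0$ and $q/Q$ convergent. This contradicts Theorem~\ref{thm:main}, whose proof does not use (ii). For (iii), $\V=\R^Q$ almost surely, so $W_a^Z$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
We first bound the probability of a near miss. Bounds of this type appear in Amelunxen and B\"urgisser (2015). We give a short argument based on the distance of one column from the others, a device of Rudelson and Vershynin (2008).

Let $\C'$ be a closed convex cone, and let $\mathcal U$ be the span of independent standard Gaussian vectors $Z_1,\dots,Z_k\in\R^Q$ with $k<Q$. Let $\mathcal E$ be the event that $\mathcal U\cap\C'=\{0\}$ but some unit vector $y\in\mathcal U$ has $\dist(y,\C')\le\epsilon$. We claim that
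\begin{equation}\label{eq:miss}
P(\mathcal E)\le KQ\epsilon
\end{equation}
with an absolute constant $K$. On $\mathcal E$, choose $y$ as a measurable function of $\mathcal U$ and write $y=\sum_j\lambda_jZ_j$. Given $\mathcal U$, the direction of $\lambda$ is uniform. So $|\lambda_1|\ge\|\lambda\|/(2\sqrt k)$ with probability at least $3/16$, by the Paley--Zygmund inequality. Also $\|\lambda\|\ge1/\|(Z_1,\dots,Z_k)\|$. This operator norm is independent of $\mathcal U$ and has mean at most $2\sqrt Q$, so it exceeds $32\sqrt Q$ with probability at most $1/16$. Hence $|\lambda_1|\ge1/(64Q)$ with conditional probability at least $1/8$.

In that case one of $\pm Z_1$ is within distance $64Q\epsilon$ of $\C''=\C'+\operatorname{span}(Z_2,\dots,Z_k)$. Because $\mathcal U\cap\C'=\{0\}$, the cone $\C''$ is closed and the distance is positive. Given $Z_2,\dots,Z_k$, each of the two distances is a $\chi_J$ mixture, and $P(0<\chi_J\le t)\le t$. Thus $P(\mathcal E)/8\le128Q\epsilon$, which proves \eqref{eq:miss}.

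Now let $\V$ and $\V_1$ be the column spaces of $\mathbf Z$ and $\mathbf T(\theta_0)$. The smallest singular value $s_{\min}$ of $\mathbf Z$ satisfies $1/s_{\min}=O_p\{\sqrt Q/(Q-q)\}$ (Rudelson and Vershynin, 2009, Theorem~1.1; the statement is trivial for bounded $Q$). When $\|\mathbf TB-\mathbf Z\|<s_{\min}$, the two spaces have the same dimension, and their orthogonal projections differ in norm by at most $\|\mathbf TB-\mathbf Z\|/s_{\min}$. By A.1, there is a deterministic $\epsilon=o(1/Q)$ that bounds this difference with probability tending to one. We work on that event, which does not depend on $a$ or $w$.

If $\V_1$ meets $\C$ nontrivially and $\V$ does not, then $\V$ contains a unit vector within $2\epsilon$ of $\C$. By \eqref{eq:miss}, this has probability at most $KQ\epsilon$.

Suppose instead that $\V$ meets $\C$ nontrivially and $\V_1$ does not. Let $\mathcal D$ be the open cone of vectors $b$ with $\langle b,y\rangle>0$ for all nonzero $y\in\C$. Since $\C$ is closed and pointed, separation shows that $\V_1^\perp$ meets $\mathcal D$, whereas $\V^\perp$ does not. Write $\mathcal D\cup\{0\}$ as an increasing union of closed convex cones, and apply \eqref{eq:miss} to each of them with $\mathcal U=\V^\perp$. Monotone convergence again gives the bound $KQ\epsilon$.

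The uniform convergence now follows from \eqref{eq:hit}, and the last assertion from Theorem~\ref{thm:exact}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A1}]
Take $B=\sqrt MS^{-1/2}$. In case (i), we have $e_t=\epsilon_t+u_{t-1}-u_t$, where $u_t=\sum_{j\ge0}(\sum_{k>j}A_k)\epsilon_{t-j}$ and $\E\|u_t\|^2\le K^2q$. The $Qq$ normalized block sums of the coordinates of $\epsilon_t$ are independent. Each can be coupled with a standard normal variable with mean squared error $O(1/M)$, by the quadratic Wasserstein bound under fourth moments of Rio (2009). The squared Frobenius norm of $\mathbf TB-\mathbf Z$ therefore has mean $O(Qq/M)$, which gives A.1.

In case (ii), Theorem~3.1 of Mies and Steland (2023) provides independent $N(0,I_q)$ vectors $Y_t$ with
\[
\max_{k\le n}\Big\|\sum_{t\le k}(e_t-Y_t)\Big\|=O_p\{\sqrt{qn\log n}\,(q/n)^\kappa\}.
\]
Hence $\|\mathbf TB-\mathbf Z\|=O_p\{Q\sqrt{q\log n}\,(q/n)^\kappa\}$, which is $o_p(Q^{-3/2})$ when $Q\le n^{\kappa/4}$.
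\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
We first obtain an expansion that holds for all $q\le Q^{3/4}$. In \eqref{eq:decomp}, put $\zeta=Q^{-1/2}\sum_iz_i^3$. Let $P'$ be the projection on $\V'$, and interpret functions of vectors coordinatewise. Let $\mathcal G$ be the event that
\[
\max_i|z_i|\le\log Q,\quad|\zeta|\le Q^{1/10},\quad\Big|\frac1Q\sum_iz_i^4-3\Big|\le Q^{-1/4},\quad\|P'z^2\|^2\le Q^{9/10}.
\]
We can realize $z$ as a centered and studentized Gaussian sample, independent of its sample variance. This shows that $z_i$, $\zeta$ and $Q^{-1/2}\sum_i(z_i^4-3)$ have bounded moments of every order. Given $z$, the variable $\|P'z^2\|^2$ is at most $\sum_iz_i^4$ times a beta variable with $k$th moment $O\{(q/Q)^k\}$. Markov's inequality therefore gives $P(\mathcal G^c)=O(Q^{-2})$. The symmetry $z\mapsto-z$ gives $\E(\zeta I_{\mathcal G})=0$.

Let $H=h\in[c/2,2c]$ and $\varepsilon=h^2/Q$. All remainders below are uniform on $\mathcal G$, in $h$, and in $s\in[0,2]$. We have $\max_i|v_i|=o(1)$ and
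\[
\sum_iv_i=\sum_iv_i^2=h,\qquad\sum_iv_i^3=3\varepsilon+\frac{\zeta\varepsilon}{\sqrt h}+o(\varepsilon),\qquad\sum_iv_i^4=3\varepsilon+o(\varepsilon).
\]
A fourth order Taylor expansion yields
\begin{equation}\label{eq:taylor}
2\sum_i\log(1+sv_i)=h(2s-s^2)+\varepsilon\Big(2s^3-\frac32s^4+\frac{2s^3\zeta}{3\sqrt h}\Big)+o(\varepsilon).
\end{equation}

Now let $q=O(\sqrt Q)$, so that $\varepsilon=O(1)$. Every element of $\V$ has the form $sv+y'$ with $y'\in\V'$, and its average is $s\rho$. The gradient of $\phi(y')=\sum_i\log(1+sv_i+y_i')$ at $y'=0$ has norm $\nu=\|P'(1+sv)^{-1}\|$. Since $P'\one=P'v=0$,
\[
\nu^2\le K\rho^2\|P'z^2\|^2+K\sum_iv_i^6=o(\varepsilon).
\]
For $\|y'\|\le1/2$, we have $\phi(y')\le\phi(0)+\nu\|y'\|-\|y'\|^2/8$. As $\nu\to0$, concavity places the maximum of $\phi$ inside this ball. The maximum exceeds $\phi(0)$ by at most $2\nu^2$. Hence \eqref{eq:taylor} remains true after maximizing over $y'$.

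The maximized function is concave in $s$. It equals $h+o(h)$ at $s=1$ and $o(h)$ at $s=2$. Suppose that $|h/c-1|\le Q^{-1/4}$. Then $ah/Q$ is $O(\varepsilon)$ and is bounded away from one, so the maximum defining $W_a[h]$ occurs at some $s\in[0,2]$. Bound $2\log(1-sah/Q)$ by its tangent at $s=1$. Moving from $1$ to $s$ then gains at most
\[
-h(s-1)^2+K\varepsilon(1+|\zeta|)|s-1|+o(\varepsilon)\le K\varepsilon^2(1+|\zeta|)^2/h+o(\varepsilon)=o(\varepsilon).
\]
Evaluating at $s=1$ and replacing $h$ by $c$ in the correction terms, we obtain
\[
W_a[h]=h+\Delta+o(q^2/Q),\qquad\Delta=\frac{c^2}{2Q}+\frac{2\zeta c^{3/2}}{3Q}+2\log\Big(1-\frac{ac}Q\Big).
\]
On $\mathcal G$ we have $|\Delta|/c=o(Q^{-1/4})$. Since $W_a[h]$ is monotone, there is a deterministic $\eta=o(q^2/Q)$ such that, on $\mathcal G$,
\begin{equation}\label{eq:sandwich}
\{H<c-\Delta-\eta\}\subset\{W_a^Z<c\}\subset\{H\le c-\Delta+\eta\}.
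\end{equation}

It remains to approximate the law of $H$. Diaconis and Freedman (1987) showed that $q\le Q-4$ coordinates of a uniform point on the sphere of radius $\sqrt Q$ are within $2(q+3)/(Q-q-3)$ of a standard Gaussian vector in variation distance. Thus, for $q=o(Q)$,
\begin{equation}\label{eq:DF}
\sup_h|P(H\le h)-F_q^\chi(h)|=O(q/Q).
\end{equation}
We claim that, uniformly for $|h/c-1|\le Q^{-1/4}$,
\begin{equation}\label{eq:beta}
P(H\le h)=F_q^\chi(h)+\frac{cf_q(c)(c-q-2)}{2Q}+o(q^{3/2}/Q).
\end{equation}
By passing to subsequences, we may assume that $q\to\infty$ or that $q$ is fixed. In the first case the middle term is $O(q/Q)$, and \eqref{eq:DF} suffices. In the second case Stirling's formula shows that, on bounded sets, the density of $H$ is
\[
f_q(h)\Big\{1-\frac{h^2-2(q+2)h+q(q+2)}{4Q}+O(Q^{-2})\Big\}.
\]
The term of order $1/Q$ integrates to $hf_q(h)(h-q-2)/(2Q)$, which proves \eqref{eq:beta}.

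Finally, $|f_q'|\le K/q$ on $[c/2,2c]$ and $\E\Delta^2/q=O(q^3/Q^2)=o(q^{3/2}/Q)$. Since $H$ is independent of $(z,\V')$, we may insert \eqref{eq:beta} into \eqref{eq:sandwich}, linearize $F_q^\chi$ at $c$, and take expectations. The term in $\zeta$ vanishes, leaving
\[
\pi(a)=1-\alpha-f_q(c)\Big\{\frac{c^2}{2Q}-\frac{c(c-q-2)}{2Q}+2\log\Big(1-\frac{ac}Q\Big)+o\Big(\frac{q^2}Q\Big)\Big\}.
\]
This is the stated expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi$ is monotone, it suffices to evaluate it slightly below and slightly above the proposed value of $a^*$. We may pass to subsequences. Steps 1 to 4 treat $q=o(Q)$, and Steps 5 to 7 treat proportional growth.

\emph{Step 1: $q=O(\sqrt Q)$.} The two explicit terms in the braces of Theorem~\ref{thm:expansion} cancel at
\[
a_0=(Q/c)[1-\exp\{-c(q+2)/(4Q)\}].
\]
For small fixed $\epsilon>0$, the theorem applies at $(1\pm\epsilon)a_0$. There the braces have sign $\mp$ and exact order $q^2/Q$. Hence $a^*/a_0\to1$. Also $a_0/\tilde a\to1$: if $q\to\infty$ then $c/q\to1$, and if $q$ is fixed both tend to $(q+2)/4$.

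In Steps 2 to 4, $q/\sqrt Q\to\infty$ implies $\tilde a\sim Q/q$, so we put $a=\tau Q/q$ with $\tau$ fixed.

\emph{Step 2: $\tau<1$, $q/\sqrt Q\to\infty$ and $q\le Q^{3/4}$.} Use \eqref{eq:taylor} with $s=1$ and $h=c-c^2/(4Q)$. On $\mathcal G$, for large $Q$,
\[
W_a[h]\ge h+\{1/2+o(1)\}h^2/Q+2\log(1-\tau h/q)>c .
\]
By monotonicity and \eqref{eq:DF},
\[
\pi(a)\le F_q^\chi\{c-c^2/(4Q)\}+O(q/Q).
\]
The first term lies below $1-\alpha$ by at least a constant multiple of $\min(1,q^{3/2}/Q)$, which dominates $q/Q$. Thus $\pi(a)<1-\alpha$ eventually, and $\pi(a)\to0$ if $q/Q^{2/3}\to\infty$.

\emph{Step 3: $\tau<1$ and $Q^{3/4}\le q=o(Q)$.} Put $\gamma=q/Q$ and $\gamma'=\gamma-\gamma^2/4$, and note that $q\gamma/\sqrt q\to\infty$. Let $\tilde\xi_i$ be $\xi_i$ clipped to $[-\gamma^{-1/4},\gamma^{-1/4}]$. Clipping changes each moment by less than any power of $\gamma$. Define
\[
y_i=\gamma'+\sqrt{\gamma'(1-\gamma')}\,\tilde\xi_i .
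\]
Taylor expansion gives $2\,\E\log(1+y_i)=\gamma+\gamma^2/4+o(\gamma^2)$, and the variance of $\log(1+y_i)$ is $O(\gamma)$. Also $a\bar y\to_p\tau$. Therefore
\[
2F_a(y)=q+q\gamma/4+o_p(q\gamma),
\]
and $y\in\K$ with probability tending to one. For $t=\sqrt{(1-\gamma')/\gamma'}$, we have $\E(\xi_i-ty_i)^2=\gamma'+o(\gamma^2)$. The norm $\|\xi-ty\|$ is a $1$-Lipschitz function of $\xi$, so by the Gaussian Poincar\'e inequality,
\[
\dist(\xi,\C)\le\sqrt q\{1-\gamma/8+o(\gamma)\}+O_p(1).
\]
Lemma~\ref{lem:cone} gives $\pi(a)\to0$.

\emph{Step 4: $\tau>1$, $q\to\infty$ and $q=o(Q)$.} Put $s=1/\tau$, and choose $t>1$ with $s^2t^2+2s(1-s)<1$. With $\gamma$ and $\tilde\xi$ as in Step 3, apply \eqref{eq:dual} with $p_i=1-st\sqrt\gamma\,\tilde\xi_i$ and $\beta=1-s$. We have
\[
2\sum_i\psi(p_i)+2\beta Q/a=q\{s^2t^2+2s(1-s)+o_p(1)\},
\]
which is below $c$ with probability tending to one. On that event, $b=p-\beta\one=s(\one-t\sqrt\gamma\,\tilde\xi)$ satisfies $\langle b,y\rangle\ge0$ on $\C$. Hence
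\[
\dist(\xi,\C)\ge-\langle b,\xi\rangle/\|b\|=t\sqrt q\{1+o_p(1)\},
\]
and Lemma~\ref{lem:cone} gives $\pi(a)\to1$. Steps 1 to 4 prove (i).

\emph{Step 5: a strictly feasible point for \eqref{eq:m}.} Now let $q/Q\to\gamma\in(0,1]$, and put
\[
\Lambda(Y)=\E(YG)-\sqrt{(1-\gamma)\E Y^2}.
\]
This functional is concave. For $t>0$, let $X_t$ have density $(1+tx)_+/N_t$ with respect to the standard normal law, where $N_t=\E(1+tG)_+>1$. Twice its relative entropy is
\[
k(t)=2\,\E\log(1+tX_t)-2\log N_t .
\]
The function $k$ is continuous and tends to zero as $t\to0$. Because $X_t>-1/t$, we have $k(t)\ge-2\log P(G>-1/t)$, which tends to $2\log2>1$ as $t\to\infty$. Choose $t$ slightly below the first solution of $k(t)=\gamma$. Then
\[
k(t)<\gamma<k(t)+2\log N_t .
\]
By the transportation inequality of Talagrand (1996), the monotone coupling of $X_t$ with $G$ satisfies $\E(X_t-G)^2\le k(t)<\gamma$. This forces $\Lambda(X_t)>0$. Thus $Y_0=tX_t$ is a function of $G$ that satisfies both constraints in \eqref{eq:m} strictly. In particular, $m(\gamma)<\infty$.

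\emph{Step 6: fixed $a<1/m(\gamma)$.} Take a feasible $Y$ with $a\E Y<1$. By mixing it with a small multiple of $Y_0$, we may assume that both constraints are strict. Let $(y_i,\xi_i)$ be independent copies of $(Y,G)$. By the law of large numbers, $y\in\K$ with probability tending to one, and
\[
\dist^2(\xi,\C)/Q\le1-\{\E(YG)\}^2/\E Y^2+o_p(1).
\]
The constant on the right is below $\gamma$, so Lemma~\ref{lem:cone} gives $\pi(a)\to0$.

\emph{Step 7: fixed $a>1/m(\gamma)$.} If $\gamma=1$, then $2\log(1+1/a)<1$, and \eqref{eq:cap} gives $\pi(a)=1$ eventually. Let $\gamma<1$ and $0<\delta<(1-\gamma)/2$. Suppose that $\dist^2(\xi,\C)\le(\gamma+\delta)Q$. The projection of $\xi$ on $\C$ is then a positive multiple of some $y\in\K$, and
\[
\langle y,\xi\rangle\ge\|y\|\sqrt Q\,\{1-\gamma-\delta-o_p(1)\}^{1/2}.
\]
Since $\sum_iy_i<Q/a$, Lemma~\ref{lem:spread} gives $\|y\|\le K\sqrt Q$ outside an event of vanishing probability, with $K$ independent of $\delta$.

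Condition on $\xi$, and let $I$ be a uniformly chosen index. The empirical law of the $\xi_i$ converges to the standard normal law in quadratic Wasserstein distance. We can therefore couple $I$ with $G$ so that $\E(\xi_I-G)^2=o_p(1)$. The variable $Y=y_I$ then satisfies
\[
\E Y<1/a,\qquad2\,\E\log(1+Y)\ge\gamma-o(1),\qquad\Lambda(Y)\ge-K\delta-o_p(1).
\]
Choose $\eta\in(0,1)$ with $(1-\eta)/a+\eta\E Y_0<m(\gamma)$, and then choose $\delta$ with $K\delta<\eta\Lambda(Y_0)$. By concavity, with probability tending to one, $(1-\eta)Y+\eta Y_0$ is feasible in \eqref{eq:m} and has mean below $m(\gamma)$. This is impossible. Hence $\dist^2(\xi,\C)>(\gamma+\delta)Q$ with probability tending to one, and $\pi(a)\to1$.

Steps 6 and 7 prove (ii). Part (iii) follows from Steps 2, 3, 4, 6 and 7, together with (i), (ii) and the monotonicity of $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bartlett}]
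For (i), \eqref{eq:cap} gives $W_{a_B}<2Q/a_B=8Q/(q+2)\le c$.

For (ii), Theorem~\ref{thm:dep} reduces the problem to the Gaussian block model, and $a_Bq/Q\to x^2/4$. If $a=0$, or if $a=a_B$ and $x<2$, Theorem~\ref{thm:expansion} gives $\pi(a)=1-\alpha+O(q^{3/2}/Q)$, which tends to $1-\alpha$. If $x>2$, Step 4 of the preceding proof gives $\pi(a_B)\to1$.

For (iii), choose $s\in(0,1)$ with $Q/a\le sq$ eventually. Apply \eqref{eq:dual} with $p=\one-sv$ and $\beta=1-s$. The vector $p-\beta\one=s(\one-v)$ is orthogonal to $\V$. Hence
\[
W_a(\theta_0)\le s^2H\{1+o_p(1)\}+2s(1-s)q=q\{1-(1-s)^2+o_p(1)\},
\]
which is below $c$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The centered version of $\mathbf Z+\one\mu^\top$ is independent of its row average, and its law is invariant under rotations of $\R^q$. The conditional rejection probability given the row average therefore depends only on the length of that average, through a function that does not involve $\mu$. Multiplying the row average by $t\ge1$ replaces $\V$ by
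\[
\V_t=\{y+(t-1)\bar y\one:y\in\V\}.
\]
By \eqref{eq:contract}, the function is nondecreasing.

Put $\delta^2=Q\|\mu\|^2$ and $t=1+\min\{1,\delta^2/(8q)\}$, so that $(t-1)\sqrt q\to\infty$. The squared length of $\sqrt Q$ times the row average is $q+\delta^2+O_p(\sqrt q+\delta)$. For $\mu=0$, after multiplication by $t$, it is at most $q+3\delta^2/8+O_p(\sqrt q)$. It therefore suffices to show that, for $\mu=0$, the space $\V_t$ meets $\C$ nontrivially with probability tending to one. Equivalently, $\V$ must meet the closed pointed convex cone
\[
\C_t=\{y-(1-1/t)\bar y\one:y\in\C\}.
\]

Let $D=\dist(\xi,\C)$. It is $1$-Lipschitz in $\xi$, so $D-\E D=O_p(1)$. Since $\pi(a^*)=1-\alpha$ for large $Q$, Lemma~\ref{lem:cone} shows that $\E D-\sqrt q$ is bounded. Hence $D=\sqrt q+O_p(1)$.

Let $u$ be the projection of $\xi$ on $\C$. Then $\|u\|^2=\|\xi\|^2-D^2\ge\epsilon^2Q$ with probability tending to one, for some $\epsilon>0$. The vector $u$ is a positive multiple of some $y\in\K$, and $\langle y,\xi\rangle=\|y\|\|u\|$. Also $\sigma=\sum_iy_i\ge c/2$. Lemma~\ref{lem:spread} now gives
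\[
\sqrt Q\,\bar u=\frac{\sigma\|u\|}{\sqrt Q\|y\|}\ge\frac{\epsilon\sigma}{K(\sqrt\sigma+\sigma/\sqrt Q)}\ge\epsilon'\sqrt q
\]
for a constant $\epsilon'>0$. Using the point $u-(1-1/t)\bar u\one\in\C_t$, we obtain
\[
\dist^2(\xi,\C_t)\le D^2-(1-1/t)\,Q\bar u\,\{(1+1/t)\bar u-2\bar\xi\}.
\]
Since $\sqrt Q\,\bar\xi=O_p(1)$, the subtracted term is at least a constant multiple of $(t-1)q$ with probability tending to one. Thus $\dist(\xi,\C_t)-\sqrt q\to_p-\infty$, and Lemma~\ref{lem:cone} completes the proof.
\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amelunxen, D. and P. B\"urgisser (2015). Probabilistic analysis of the Grassmann condition number. \emph{Found. Comput. Math.} 15, 3--51.

Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 224--294.

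\emph{An improved dimensional growth rate for empirical likelihood} (2026). Preprint, arXiv:2612.22418.

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Chang, J., S. X. Chen, and X. Chen (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{J. Econometrics} 185, 283--304.

Chen, B., G. Pan, Q. Yang, and W. Zhou (2015). Large dimensional empirical likelihood. \emph{Statist. Sinica} 25, 1659--1677.

Chen, J. and Y. Huang (2013). Finite-sample properties of the adjusted empirical likelihood. \emph{J. Nonparametr. Stat.} 25, 147--159.

Chen, J., A. M. Variyath, and B. Abraham (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.

Chen, S. X., L. Peng, and Y.-L. Qin (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96, 711--722.

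Cui, X., R. Li, G. Yang, and W. Zhou (2020). Empirical likelihood test for a large-dimensional mean vector. \emph{Biometrika} 107, 591--607.

Diaconis, P. and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 397--423.

Emerson, S. C. and A. B. Owen (2009). Calibration of the empirical likelihood method for a vector mean. \emph{Electron. J. Stat.} 3, 1161--1192.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.

Hjort, N. L., I. W. McKeague, and I. Van Keilegom (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} 25, 2084--2102.

Liu, Y. and J. Chen (2010). Adjusted empirical likelihood with high-order precision. \emph{Ann. Statist.} 38, 1341--1362.

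McCoy, M. B. and J. A. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 926--963.

Mies, F. and A. Steland (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli} 29, 3114--3140. arXiv:2203.03237.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 802--817.

Rudelson, M. and R. Vershynin (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218, 600--633.

Rudelson, M. and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 1707--1739.

Simaika, J. B. (1941). On an optimum property of two important statistical tests. \emph{Biometrika} 32, 70--80.

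Sur, P., Y. Chen, and E. J. Cand\`es (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175, 487--558.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

Tsao, M. (2004a). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 32, 1215--1221.

Tsao, M. (2004b). A new method of calibration for the empirical loglikelihood ratio. \emph{Statist. Probab. Lett.} 68, 305--314.

Wang, G. and W. Polonik (2019). Adjusted blockwise empirical likelihood ratio confidence region with proper finite sample coverage accuracy for weakly dependent data. arXiv:1912.07699.

Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.

Zhang, X. and X. Shao (2014). Fixed-$b$ asymptotics for blockwise empirical likelihood. \emph{Statist. Sinica} 24, 1179--1194.

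Zhang, X. and X. Shao (2016). On the coverage bound problem of empirical likelihood methods for time series. \emph{J. R. Stat. Soc. Ser. B} 78, 395--421.
}

\end{document}
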